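# On the existence of strong functional observers for uncertain linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant plant with unknown continuous input is only known to belong to a given family of plants of fixed dimensions. We ask whether one finite-dimensional observer, fed with the exact measurement, can estimate a linear function of the state and the input for every plant, every input and all initial states. For σ-compact families, an observer with continuous right-hand side exists if and only if each pair of plants passes the invariant-zero test of Di Loreto and Ébérard and each plant satisfies one rank condition. No excitation, identifiability or bound on the signals is assumed. For finite families, two stronger rank conditions characterize the existence of a locally Lipschitz (equivalently, real-analytic) observer and of a globally Lipschitz one. The three conditions differ in general. For a single plant they coincide, and they correct the subspace criterion of these authors.

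**Keywords:** linear systems, unknown input, functional detectability, adaptive observer, simultaneous observation.

## I. Introduction

The observation problem of Hautus (1983) concerns a plant

$$\Sigma:\qquad \dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Ex+Fu, \tag{1}$$

with state $x\in\mathbb R^n$, unknown input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$ and target $z\in\mathbb R^q$. A strong functional observer is driven by $y$ alone and recovers $z$ asymptotically, whatever the input and the initial states.

Di Loreto and Ébérard (2025) proposed explicit existence tests for linear observers: a condition on normal ranks and invariant zeros, and a subspace inclusion for properness. The latter needs a correction (Section VI-A). Geometric conditions appear in (Saberi et al., 2000; Trentelman et al., 2001), and Darouach (2026) gives rank tests and a design for $F=0$. These works take the matrices in (1) as known.

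Here $\Sigma$ is only known to lie in a family $\mathcal F$. Linear observers no longer suffice, so we allow

$$\Omega:\qquad \dot\xi=f(\xi,y),\qquad \hat z=h(\xi,y), \tag{2}$$

with $\xi$ in a Euclidean space. Convergence is still required for every input and every initial state of both $\Sigma$ and $\Omega$.

The closest earlier problem is simultaneous observation of finitely many plants (Yao et al., 1995; Moreno, 2005; Menini et al., 2020), treated with unknown inputs by Ammar (2000). Kjellqvist and Rantzer (2021) study minimax estimation for finite families. Adaptive observers handle continua of plants under sufficient conditions, such as canonical forms, excitation or identifiability (Besançon, 2000; Tyukin et al., 2013; Glushchenko and Lastochkin, 2022). For discrete-time nonlinear systems, Muntwiler et al. (2023) characterize robust functional estimation by an incremental inequality, using an estimator that stores the whole past.

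We obtain necessary and sufficient rank conditions for (2), with continuous inputs, exact measurements and plants of fixed dimensions. In every case, the difference of any two plants must pass the invariant-zero test. The remaining condition concerns the space $\mathcal J$ of instantaneous jumps of $(y,z)$, and depends on the regularity asked of the observer.

| Observer | Additional condition | Families |
|---|---|---|
| continuous, integrating | none | σ-compact |
| continuous | each plant's $\mathcal J$ is a graph | σ-compact |
| locally Lipschitz, or analytic | the union of these spaces is a graph | finite |
| globally Lipschitz | each difference system's $\mathcal J$ is a graph | finite |

Necessity holds for arbitrary families. The first three rows are existence results: the observers constructed have unbounded internal states, and no robustness to noise is claimed for them.

## II. Notations

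Inputs are continuous on $[0,\infty)$, and $\partial=\mathrm d/\mathrm dt$ is taken in the sense of distributions. A *transient* is a solution of $\pi(\partial)w=0$ on a half-line, with $\pi$ a Hurwitz polynomial. It decays exponentially, as do its derivatives. The norm $|\cdot|$ is the Euclidean or Frobenius norm. Set

$$P(s)=\begin{bmatrix}sI-A&-B\\ C&D\end{bmatrix},\qquad P_e(s)=\begin{bmatrix}P(s)\\ [\,E\ \ F\,]\end{bmatrix}.$$

Let $\mathbb C^+$ be the closed right half-plane, and $\mathcal Z^+_{\rm inv}$ the invariant zeros in $\mathbb C^+$, with multiplicities. A rational matrix is stable if it has no pole in $\mathbb C^+$.

The strongly reachable subspace $\mathcal T_\Sigma$ is the limit, attained within $n$ steps, of

$$\mathcal T^0=0,\qquad \mathcal T^{k+1}=\{Ax+Bu:\ x\in\mathcal T^k,\ Cx+Du=0\}.$$

The *jump space* of $\Sigma$ is

$$\mathcal J_\Sigma=\{(Cx+Du,\ Ex+Fu):\ x\in\mathcal T_\Sigma,\ u\in\mathbb R^m\}.$$

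A subset of $\mathbb R^p\times\mathbb R^q$ is a *graph* if no two distinct elements have the same first component.

A *family* is a nonempty set of sextuples $(A,\dots,F)$ of fixed dimensions, with $n\ge1$. It is σ-compact if it is a countable union of compact sets. This covers countable families, semialgebraic families, and every continuous parametrization by an open or closed subset of $\mathbb R^k$.

The *difference system* $\Sigma\ominus\Sigma'$ has state $(x,x')$, input $(u,u')$, measurement $y-y'$ and target $z-z'$.

## III. Preliminaries

The following definitions extend those of (Hautus, 1983; Di Loreto and Ébérard, 2025) to families.

**Definition 1.** A plant is *strongly functional detectable* if $y=0$ implies $z\to0$. It is *strong$^\star$ functional detectable* if $y\to0$ implies $z\to0$. A family has either property if $\Sigma\ominus\Sigma'$ has it for all $\Sigma,\Sigma'\in\mathcal F$, including $\Sigma'=\Sigma$.

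**Definition 2.** Let $f,h$ be continuous. Suppose that (2) has a unique forward solution, defined on $[0,\infty)$, for every $\xi(0)$ and every output of every plant in $\mathcal F$. Then $\Omega$ is:

1. a *strong functional observer* for $\mathcal F$ if $z-\hat z\to0$ for all $\Sigma\in\mathcal F$, $x(0)$, $\xi(0)$ and $u$;
2. a *strong stable integrating functional observer* for $\mathcal F$ if there is $k$ such that, for all these data, $\hat z$ is eventually $C^k$ and $z-(\partial+1)^k\hat z\to0$.

The three conditions announced in the Introduction are:

- **(J1)** $\mathcal J_\Sigma$ is a graph for every $\Sigma\in\mathcal F$.
- **(J2)** $\bigcup_{\Sigma\in\mathcal F}\mathcal J_\Sigma$ is a graph.
- **(J3)** $\mathcal J_{\Sigma\ominus\Sigma'}$ is a graph for all $\Sigma,\Sigma'\in\mathcal F$.

**Remark 3.** The column space of $\left[\begin{smallmatrix}Y\\Z\end{smallmatrix}\right]$ is a graph exactly when this matrix has the rank of $Y$. Condition (J2) says that each $\mathcal J_\Sigma+\mathcal J_{\Sigma'}$ is a graph. Thus all three conditions are rank tests on at most two plants. Since $\mathcal T_\Sigma\times\mathcal T_{\Sigma'}\subseteq\mathcal T_{\Sigma\ominus\Sigma'}$, we have (J3) ⇒ (J2) ⇒ (J1).

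**Example 4.** Fix $k\in\{0,1,2\}$. With $\theta\in\{0,1,2\}$ unknown and $x_0:=\theta u$, consider

$$\dot x_1=-x_1+\theta u,\qquad \dot x_2=-x_2+x_1,\qquad y=(u,x_2),\qquad z=\theta x_k. \tag{3}$$

If $y=y'$, then $x=x'$ and $(\theta-\theta')u=0$. Hence either $z=z'$, or $u=0$ and both targets decay. The family is therefore strongly functional detectable.

It has no linear time-invariant observer. Indeed, growing exponential inputs would force the transfer matrix $[N_1\ N_2]$ of such an observer to satisfy $N_1+\theta N_2(s+1)^{-2}=\theta^2(s+1)^{-k}$ for three values of $\theta$.

The next two lemmas collect essentially known facts about one plant. They are proved in the Appendix in the form needed here.

**Lemma 5.** The following statements are equivalent:

1. $\Sigma$ is strongly functional detectable.
2. Along smooth trajectories, $y=0$ implies $z\to0$.
3. There is a stable rational solution of
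$$[\,M\ \ N\,]P=[\,E\ \ F\,]. \tag{4}$$
4. One has
$$\operatorname{normrank}P=\operatorname{normrank}P_e,\qquad \mathcal Z^+_{\rm inv}(P)=\mathcal Z^+_{\rm inv}(P_e). \tag{5}$$

In that case, $z$ is a transient on any half-line where $y=0$. The plants of given dimensions with these properties form a semialgebraic set.

**Lemma 6.** The space $\mathcal J_\Sigma$ is a graph if and only if (4) has a proper solution. If moreover (5) holds, there are $T,G\in\mathbb R^{n\times n}$ and $H,Q,R$, with $G$ Hurwitz, such that

$$TA=GT+HC,\qquad TB=HD,\qquad E=QT+RC,\qquad F=RD. \tag{6}$$

A *stable filter* is a quadruple $L=(G,H,Q,R)$ with $G\in\mathbb R^{n\times n}$ Hurwitz, acting by $\dot\zeta=G\zeta+Hy$, $\hat z=Q\zeta+Ry$. We call it a *linear observer* of $\Sigma$ if (6) holds for some $T$. Then $\zeta-Tx$ and $\hat z-z$ are transients.

The necessity proofs use *loops*, that is, smooth trajectories $(x,u)$ with compact support in $(0,1)$.

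**Lemma 7.** If $\mathcal J_\Sigma$ is a graph, every $(\bar y,\bar z)\in\mathcal J_\Sigma$ has the following property. There is $c$ such that, for each smooth scalar $\phi$ supported in $(0,\frac12)$, some loop satisfies

$$|y(t)-\bar y\phi(t)|+|z(t)-\bar z\phi(t)|\le c\int|\phi|\qquad(0\le t\le1). \tag{7}$$

If $\mathcal J_\Sigma$ is not a graph, some $(0,\bar z)$ with $\bar z\ne0$ has this property.

**Proof.** Each element of $\mathcal J_\Sigma$ has the form $(Cp_k+Dq_k,\ Ep_k+Fq_k)$, where $p_0=0$, $p_{i+1}=Ap_i+Bq_i$, and $Cp_i+Dq_i=0$ for $i<k$. We may assume $Ep_i+Fq_i=0$ for $i<k$. This is automatic in the first case. In the second, take a shortest chain ending at a nonzero element $(0,\bar z)$. Put

$$u=\sum_{i=0}^kq_i\phi^{(k-i)}+\tilde u,\qquad x=\sum_{i=0}^kp_i\phi^{(k-i)}+\tilde x,$$

where $\dot{\tilde x}=A\tilde x+p_{k+1}\phi+B\tilde u$ and $\tilde x(0)=0$. This is a trajectory, with $y=\bar y\phi+C\tilde x+D\tilde u$ and $z=\bar z\phi+E\tilde x+F\tilde u$.

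Take $\tilde u=0$ on $[0,\frac12]$, where then $\tilde x=O(\int|\phi|)$. The vector $\tilde x(\frac12)$ lies in the reachable subspace of $(A,B)$. Steer it to zero by a smooth $\tilde u$ supported in $(\frac12,1)$ and depending linearly on it. □

The last lemma is a version of the locking argument of Blum and Blum (1975).

**Lemma 8.** If $\Omega$ is a strong functional observer for $\Sigma$, there is an initial state $\xi_\Sigma$ from which $|z-\hat z|\le1$ on $[0,1]$ for every loop.

**Proof.** Otherwise, from each observer state some loop produces an error larger than $1$. Concatenating such loops prevents convergence. □

## IV. Strong functional detectability

### A. Continuous observers

By Lemma 5, a family is strongly functional detectable exactly when every difference system satisfies (5). Our main result shows that properness then has to be checked only plant by plant.

**Theorem 9.** Let $\mathcal F$ be σ-compact.

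1. A strong functional observer for $\mathcal F$ exists if and only if every difference system satisfies (5) and (J1) holds. It can be chosen of order $2+n(p+1)+d(d+1)/2$, where $d=(n+1)p+n$. Its error is a transient after a finite time, which depends on the trajectory and on $\xi(0)$.
2. A strong stable integrating functional observer for $\mathcal F$ exists if and only if every difference system satisfies (5).

The observer does not identify the plant. It finds the differential equations satisfied by $y$, in the spirit of the unfalsified models of Willems (1986), and selects a filter suited to them. Three lemmas prepare the proof.

A *law* of $\Sigma$ is a polynomial row $\nu$ such that $[\mu\ \ \nu]P=0$ for some polynomial row $\mu$. The following form of the elimination theorem is proved in the Appendix.

**Lemma 10.** Every output of $\Sigma$ satisfies $\nu(\partial)y=0$ for every law $\nu$. A smooth $y$ satisfying all laws of degree at most $n$ is the output of a smooth trajectory.

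Introduce the regressor $\psi=(\omega_n,\dots,\omega_1,y,\vartheta)\in\mathbb R^d$, where

$$\dot\omega_1=y,\quad\dot\omega_i=\omega_{i-1},\qquad\dot\vartheta_1=0,\quad\dot\vartheta_i=\vartheta_{i-1}\qquad(2\le i\le n). \tag{8}$$

For $\nu=\sum_{i=0}^n\nu_is^i$ and a row $c$ of length $n$,

$$[\,\nu_0\ \cdots\ \nu_n\ \ c\,]\psi=\nu(\partial)\omega_n+c\vartheta. \tag{9}$$

We say that $\Sigma$ *explains* a subspace $V\subseteq\mathbb R^d$ if, for each law of degree at most $n$, there is $c$ such that $[\nu_0\cdots\nu_n\ c]$ annihilates $V$. It then explains every subspace of $V$. We identify $V$ with its orthogonal projector $\Pi_V$.

Given stable filters $L,L'$, form the linear system made of (8) and both filters, with input $y$, measurement $(I-\Pi_V)\psi$ and target $\hat z-\hat z'$. Write $L\sim_VL'$ if this system is strongly functional detectable. In words, the two filters agree asymptotically whenever $\psi$ stays in $V$. This is an equivalence relation, and by Lemma 5 it is semialgebraic in $(\Pi_V,L,L')$.

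**Lemma 11.**

(a) If $y$ is an output of $\Sigma$ and $\vartheta_1=1$, then $\Sigma$ explains the span of $\{\psi(t):t\ge0\}$.

(b) Let $\mathcal F$ be strongly functional detectable. If $\Sigma,\Sigma'\in\mathcal F$ explain $V$ and have linear observers $L,L'$, then $L\sim_VL'$.

**Proof.** (a) For a law $\nu$ of degree at most $n$, the $n$-th derivative of $\nu(\partial)\omega_n$ vanishes. So this function is a polynomial of degree less than $n$. The components of $\vartheta$ form a basis of these polynomials, hence (9) vanishes for some $c$.

(b) By Lemma 5, it suffices to consider smooth $y$ with $\psi(t)\in V$ for all $t$. Differentiating (9) $n$ times shows that $y$ satisfies the laws of degree at most $n$ of both plants. By Lemma 10 it is an output of both. Then $z-z'$, $\hat z-z$ and $\hat z'-z'$ all tend to zero. □

**Lemma 12.** Let $\mathcal F$ be σ-compact and strongly functional detectable, and let (J1) hold. Let $\mathcal D$ be the set of subspaces explained by some plant of $\mathcal F$. There are nonempty compact sets $\mathcal D_1\subseteq\mathcal D_2\subseteq\cdots$ with union $\mathcal D$, and stable filters $L_V$, $V\in\mathcal D$, such that:

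- $V\mapsto L_V$ is continuous on each $\mathcal D_j$;
- $L_V\sim_VL$ whenever $L$ is a linear observer of a plant of $\mathcal F$ that explains $V$.

**Proof.** We use facts (S1)–(S3) of the Appendix. Declare $(V,L)$ and $(V',L')$ equivalent if $V=V'$ and $L\sim_VL'$. By (S3), this relation has a semialgebraic set $\mathcal X$ of representatives.

Let $\mathcal G$ consist of those $(V,L_0)\in\mathcal X$ for which some $\Sigma\in\mathcal F$ explains $V$ and has a linear observer $L\sim_VL_0$. By Lemmas 6 and 11(b), $\mathcal G$ is the graph of a map $V\mapsto L_V$ on $\mathcal D$ with the second property.

Apart from $\Sigma\in\mathcal F$, the conditions defining $\mathcal G$ are semialgebraic by (S1). Hence, by (S2), $\mathcal G$ is a projection of the intersection of two σ-compact sets. Write it as an increasing union of nonempty compact sets $\mathcal G_j$, and let $\mathcal D_j$ be their projections. On $\mathcal D_j$ the map has the compact graph $\mathcal G_j$, so it is continuous. □

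**Proof (of Theorem 9).**

*Necessity.* Two trajectories with the same $y$ produce the same $\hat z$ from the same $\xi(0)$. In both statements this forces $z-z'\to0$, hence (5).

Suppose that a strong functional observer exists and that $\mathcal J_\Sigma$ is not a graph. Start from $\xi_\Sigma$ and apply the loops of Lemma 7 with $\bar y=0$ and $\int|\phi|\le1$. Then $|y|\le c$. Since $f,h$ are locally bounded, $\hat z$ is bounded on some interval $[0,\varepsilon]$, uniformly over these loops. A tall narrow $\phi$ supported in $(0,\varepsilon)$ makes $z$ arbitrarily large there. This contradicts Lemma 8.

*Construction for statement 1.* Extend $V\mapsto L_V$ from $\mathcal D_j$ to a continuous map $\Lambda(j,\cdot)$ on all symmetric $d\times d$ matrices, by Tietze's theorem. Interpolate linearly between consecutive integers, and put $\Lambda(\tau,\cdot)=\Lambda(1,\cdot)$ for $\tau\le1$. Then

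$$\Lambda(\tau,\Pi_V)=L_V\qquad(V\in\mathcal D_j,\ \tau\ge j). \tag{10}$$

Let $\mathcal C$ be the set of pairs $(a,\Gamma)$ such that $\Gamma\succeq0$ and $\Pi_V\Gamma=\Gamma$ for some integer $1\le j\le a$ and some $V\in\mathcal D_j$. It is closed, because the $\mathcal D_j$ are compact. Define

$$\delta(a,\Gamma)=\min\{1,\operatorname{dist}((a,\Gamma),\mathcal C)\},\qquad \beta(a)=\min\{1,3\operatorname{dist}(a,\mathbb Z)\},$$

$$\sigma(\Gamma)=(|\Gamma|^{-1/2}+|\Gamma|)\Gamma,\qquad\sigma(0)=0.$$

Let $g$ be $1$-periodic, with $g(a)=a\sqrt{1-a}$ on $[0,1]$. Let $\chi$ be the continuous map that clips the eigenvalues of a symmetric matrix to $[0,1]$.

The observer consists of the integrators $\omega_i$ and

$$\begin{aligned}
\dot\tau&=1,\qquad \vartheta_i=\tau^{i-1}/(i-1)!,\\
\dot a&=g(a)+\delta(a,\Gamma),\\
\dot\Gamma&=(1-\beta(a))\,\psi\psi^T-18\,\beta(a)\,\sigma(\Gamma),\\
\dot\zeta&=G\zeta+Hy,\qquad\hat z=Q\zeta+Ry,\qquad(G,H,Q,R)=\Lambda(\tau,\chi(\tau\Gamma)).
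\end{aligned}\tag{11}$$

Here $\Gamma$ is any symmetric matrix, which gives the stated order.

While $a$ rests at an integer, $\Gamma$ accumulates data, as in (Kreisselmeier, 1977). Any inconsistency sends $a$ to the next integer, and $\Gamma$ is erased on the way. This search by enumeration goes back to Gold (1967) and Mårtensson (1985). The erasing term is of fixed-time type (Polyakov, 2012), and the emulation of logic by continuous equations is in the spirit of Branicky (1995).

*Well-posedness.* We have $0\le\dot a\le2$ and $\partial|\Gamma|\le|\psi|^2$, so $(a,\Gamma)$ cannot escape in finite time. The difference quotients of $g$ are at most $1$. The map $\sigma$ is monotone, being the gradient of a convex function. The functions $\beta\ge0$ and $\delta$ are Lipschitz. Hence the $(a,\Gamma)$ equation is locally one-sided Lipschitz, and its forward solution is unique. The $\zeta$ equation is linear with continuous coefficients.

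*The counter $a$ is bounded.* Fix a trajectory of $\Sigma\in\mathcal F$ and any initial state of the observer. Let $V_*$ be the span of the values of $\psi$. By Lemma 11(a), $V_*\in\mathcal D_{j_*}$ for some $j_*$.

Suppose that $a$ crosses $[j+\frac13,j+\frac23]$ for an integer $j\ge j_*$. The crossing lasts at least $\frac16$. During it $\beta=1$, so $r=|\Gamma|$ obeys $\dot r=-18(r^{1/2}+r^2)$. Since

$$\int_0^\infty\frac{\mathrm dr}{18(r^{1/2}+r^2)}<\frac16,$$

the matrix $\Gamma$ reaches $0$ during the crossing.

Afterwards $\Gamma$ stays in the closed convex cone $\mathcal K=\{\Gamma\succeq0:\operatorname{Im}\Gamma\subseteq V_*\}$. Indeed, let $\ell$ be a linear form that is nonnegative on $\mathcal K$. By (11), $\partial\,\ell(\Gamma)\ge0$ whenever $\ell(\Gamma)<0$, so $\ell(\Gamma)$ cannot become negative.

From then on $\delta=0$. Since $g(a)\le a-(j+1)$ for $a\ge j+1$, Gronwall's inequality shows that $a$ never exceeds $j+1$. Thus $a$ is bounded in all cases.

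*The filter becomes constant.* Since $\dot a\ge g(a)$, the limit $a_\infty$ of $a$ is an integer. It is reached in finite time, because $\dot a\ge\frac12\sqrt{a_\infty-a}$ just below $a_\infty$. Thereafter $\dot a=0$, and so

$$(a,\Gamma)\in\mathcal C,\qquad\dot\Gamma=\psi\psi^T.$$

The image of $\Gamma$ is now nondecreasing. After a finite time it equals a fixed $V$, and $V\in\mathcal D$. From that time on $\psi(t)\in V$, and the positive eigenvalues of $\Gamma$ are bounded away from zero. Hence $\chi(\tau\Gamma)=\Pi_V$ for large $t$. By (10), the last line of (11) is eventually the filter $L_V$.

*Convergence.* The initial value of $\Gamma$ may have contributed to $V$, so $\Sigma$ need not explain $V$. Let $\Sigma'\in\mathcal F$ explain it, and let $L,L'$ be linear observers of $\Sigma,\Sigma'$. Lemmas 12 and 11(b) give

$$L_V\sim_VL',\qquad L'\sim_{V\cap V_*}L.$$

Eventually $\psi(t)\in V\cap V_*$. By Lemma 5, the outputs of the three filters then differ by transients. The output of $L$ differs from $z$ by a transient. This proves statement 1.

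*Statement 2.* Append to each plant a minimal realization $(A_f,B_f,C_f)$ of $(s+1)^{-n}I_q$ driven by $z$. Take its output $z^\flat$ as the new target. The new family is σ-compact and strongly functional detectable.

All minors of $P$ have degree at most $n$. By Cramer's rule, (4) has a solution $X$ such that $(s+1)^{-n}X$ is proper. Multiply the old rows of the enlarged system matrix by $(s+1)^{-n}X$ and the new rows by $C_f(sI-A_f)^{-1}$. The sum is the new target matrix, so the enlarged equation (4) has a proper solution. By Lemma 6, (J1) holds.

Statement 1 now yields an observer for which $\hat z-z^\flat$ is eventually a transient. Therefore $(\partial+1)^n\hat z-z\to0$. □

**Remark 13.** Some regularity of $\mathcal F$ is needed. For any function $\varphi:[0,1]\to\mathbb R$, the family

$$\dot x=-x,\qquad y=(u,\theta u),\qquad z=\varphi(\theta)u,\qquad\theta\in[0,1], \tag{12}$$

is strongly functional detectable and satisfies (J1). Distinct functions cannot share an observer, and there are more functions $\varphi$ than continuous pairs $(f,h)$.

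### B. Locally Lipschitz observers

The observer (11) is not locally Lipschitz. For finite families, the next result tells exactly when this is unavoidable.

**Theorem 14.** For a finite family, the following statements are equivalent:

1. There is a strong functional observer with $f$ locally Lipschitz.
2. There is a strong functional observer with $f,h$ real-analytic.
3. Every difference system satisfies (5), and (J2) holds.

Statement 1 implies statement 3 for every family.

The proof needs a differentiator whose gain may vary arbitrarily fast. The variable-gain differentiator of Levant and Livne (2012) assumes a bounded logarithmic derivative, so we use a deterministic Kalman filter with suitable weights instead.

**Lemma 15.** Let $\kappa\ge1$, and let $(A_0,B_0,C_0)$ be the chain of $\kappa+1$ integrators. Let $\gamma\ge1$ be continuous, with $\gamma(t)\to\infty$. Consider

$$\begin{aligned}
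\dot S&=A_0S+SA_0^T+\gamma B_0B_0^T-\gamma^{4\kappa+2}SC_0^TC_0S,\qquad S(0)\succ0,\\
\dot{\hat\eta}&=A_0\hat\eta+\gamma^{4\kappa+2}SC_0^T(\eta-C_0\hat\eta).
\end{aligned}\tag{13}$$

If $\eta\in C^{\kappa+1}$ and $\int_0^\infty|\eta^{(\kappa+1)}|^2/\gamma<\infty$, then $e=(\eta,\dots,\eta^{(\kappa)})-\hat\eta$ tends to zero.

**Proof.** As for any filtering Riccati equation with continuous coefficients, $S$ exists and is positive definite for all $t\ge0$. Completing the square gives

$$\partial(e^TS^{-1}e)\le|\eta^{(\kappa+1)}|^2/\gamma.$$

Thus $e^TS^{-1}e$ is bounded, and it suffices to prove $S\to0$.

Fix $t\ge1$ and $v_0$ with $v_0^TS(t)^{-1}v_0\le1$. Solve $\dot v=(A_0+\gamma B_0B_0^TS^{-1})v$ backward from $v(t)=v_0$. Then $v=(\varphi,\dots,\varphi^{(\kappa)})$ for a scalar function $\varphi$. The derivative of $v^TS^{-1}v$ is the integrand below, whence

$$\int_{t-1}^t\Big(\gamma^{-1}|\varphi^{(\kappa+1)}|^2+\gamma^{4\kappa+2}\varphi^2\Big)\le1. \tag{14}$$

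On $[t-1,t]$, put $\gamma_0=\min\gamma$ and $2b=\max|\varphi^{(\kappa)}|$. We first show that $b$ is small, and may assume $b>0$. Let $I$ be the maximal subinterval around a maximizer on which $|\varphi^{(\kappa)}|\ge b$. Either $I=[t-1,t]$, or $\int_I|\varphi^{(\kappa+1)}|\ge b$. Using (14) and the Cauchy–Schwarz inequality in the second case, we get

$$\int_I\gamma\ge\min\{1,b^2\}.$$

Below, $c$ denotes constants depending only on $\kappa$. The set $\{s\in I:|\varphi(s)|\le\varepsilon\}$ has measure $l\le c(\varepsilon/b)^{1/\kappa}$. This is the classical sublevel estimate (Carbery et al., 1999): the set contains $\kappa+1$ points at mutual distance at least $l/\kappa$, and the divided difference of $\varphi$ at these points has modulus at least $b/\kappa!$. Integrating the distribution function yields

$$\int_I|\varphi|^{-1/(2\kappa)}\le c\,b^{-1/(2\kappa)}.$$

Hölder's inequality and (14) now give

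$$\min\{1,b^2\}^{4\kappa+1}\le\Big(\int_I\gamma^{4\kappa+1}\varphi^2\Big)\Big(\int_I|\varphi|^{-1/(2\kappa)}\Big)^{4\kappa}\le\frac{c}{\gamma_0b^2}.$$

Hence $b\to0$ as $t\to\infty$, uniformly in $v_0$.

By (14), also $\int_{t-1}^t\varphi^2\le1/\gamma_0$. The Taylor polynomial of $\varphi$ of degree $\kappa-1$ at $t$ is within $2b$ of $\varphi$ on $[t-1,t]$. Its $L^2$ norm therefore tends to zero, and so do its coefficients. Thus $v_0\to0$ uniformly, which means $S(t)\to0$. □

**Proof (of Theorem 14).** Clearly 2 implies 1.

*1 implies 3.* The necessity part of Theorem 9, which did not use σ-compactness, gives (5) and (J1). If (J2) fails, then after scaling there are $(\bar y,\bar z)\in\mathcal J_\Sigma$ and $(\bar y,\bar z')\in\mathcal J_{\Sigma'}$ with $|\bar z-\bar z'|=4$.

Let $\xi^0$ be a solution of (2) for $y=0$, and put $t_j=j+\frac14$. Exchanging the two plants if necessary, we have

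$$|h(\xi^0(t_j),\bar y)-\bar z|\ge2\quad\text{for infinitely many }j. \tag{15}$$

Choose a nonincreasing sequence $\delta_j\in(0,\frac12]$ such that $|h(\xi,y)-h(\xi^0(t_j),\bar y)|\le\frac12$ whenever $|\xi-\xi^0(t_j)|\le\delta_j$ and $|y-\bar y|\le\delta_j$.

On each $[j,j+1]$, $j\ge1$, we run a translated loop of $\Sigma$ given by Lemma 7, with $0\le\phi_j\le1$, $\phi_j(\frac14)=1$ and $\int\phi_j=\varepsilon_j$. Let $y^j$ be the output produced by the first $j$ loops. Let $\xi^j$ be the solution driven by $y^j$ that coincides with $\xi^0$ on $[j+1,\infty)$.

The $\varepsilon_j$ are chosen inductively. As $\varepsilon_j\to0$, the difference $y^j-y^{j-1}$ stays bounded and tends to zero in $L^1$. Since $f$ is locally Lipschitz, Gronwall's inequality applies backward from time $j+1$. It shows that $\xi^j$ exists on $[0,\infty)$ for small $\varepsilon_j$ and tends uniformly to $\xi^{j-1}$. Fix $\varepsilon_j$ so that

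$$\sup|\xi^j-\xi^{j-1}|\le2^{-j}\delta_j,\qquad c\,\varepsilon_j\le\delta_j,$$

with $c$ as in (7).

The uniform limit $\xi$ of the $\xi^j$ solves (2) for the full sequence of loops. Since $\xi^{j-1}(t_j)=\xi^0(t_j)$, we have $|\xi(t_j)-\xi^0(t_j)|\le\delta_j$. By (7) and (15), $|\hat z(t_j)-z(t_j)|\ge1$ infinitely often. This is a contradiction.

*3 implies 2.* Enumerate the plants as $\Sigma_i$ and fix a pair $(i,k)$. We first build an estimate $\hat z_{ik}$ that converges whenever the true plant is $\Sigma_i$ or $\Sigma_k$.

By (J2), there is a matrix $R$ with $\bar z=R\bar y$ on $\mathcal J_{\Sigma_i}+\mathcal J_{\Sigma_k}$. For either plant, $F=RD$ and $(E-RC)\mathcal T_\Sigma=0$. So $w=z-Ry=(E-RC)x$ is of class $C^1$, and

$$\dot w=(E-RC)(Ax+Bu).$$

Regard $\dot w$ as a new target of that plant. If $y=0$, then $w=z$ is a transient, so $\dot w\to0$. If $x\in\mathcal T_\Sigma$ and $Cx+Du=0$, then $Ax+Bu\in\mathcal T_\Sigma$, so the new target vanishes. By Lemma 6, each of the two plants has its own linear observer of $\dot w$.

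Next, take a stable solution of (4) for $\Sigma_i\ominus\Sigma_k$. Let $N$ be its last block and $\pi$ a Hurwitz common denominator. Setting one of the two trajectories to zero shows that $\pi(\partial)z=(\pi N)(\partial)y$ holds for both plants.

Choose $\kappa\ge1$ such that $(N-R)(s+1)^{-\kappa}$ is proper. Let $\eta$ be the output of a minimal realization of this matrix, driven by $y$. For either plant,

$$(\partial+1)^\kappa\eta=w+\text{a transient}. \tag{16}$$

In particular $\eta\in C^{\kappa+1}$.

Pass the two estimates of $\dot w$ through $s^\kappa(s+1)^{-\kappa}$, and call the results $\rho_i,\rho_k$. By (16), the one belonging to the true plant differs from $\eta^{(\kappa+1)}$ by a transient. With $\dot\tau=1$, set

$$\gamma=(1+\tau^2)(1+|\rho_i|^2+|\rho_k|^2).$$

Lemma 15 then applies to each component of $\eta$. Writing $\hat\eta_j$ for the estimate of $\eta^{(j)}$, we obtain the required estimate

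$$\hat z_{ik}=Ry+\sum_{j=0}^\kappa\binom\kappa j\hat\eta_j.$$

These equations have global solutions for every continuous $y$. Use $\log S$ as the state in (13). Since the exponential is an analytic diffeomorphism from the symmetric matrices onto the positive definite ones, the system is analytic on a whole Euclidean space.

Finally, we combine the pairwise estimates, a device used in statistics by Juditsky and Nemirovski (2020). If $\Sigma_l$ is the true plant, then componentwise

$$\min_i\hat z_{il}\ \le\ \min_i\max_k\hat z_{ik}\ \le\ \max_k\hat z_{lk}. \tag{17}$$

Both bounds differ from $z$ by a quantity tending to zero. To make the output analytic, replace $\max_kv_k$ by $\lambda^{-1}\log\sum_ke^{\lambda v_k}$ with $\lambda=1+\tau^2$, and treat the minimum likewise. This changes the estimate by $O(1/\lambda)$. □

**Example 16 (Example 4 continued).** In (3), $\mathcal T_\Sigma=0$. The jump space is spanned by $((1,0),\theta^2)$ if $k=0$, and by $((1,0),0)$ otherwise. A continuous observer thus exists for each $k$, even if $\theta$ ranges over $\mathbb R$. For $\theta\in\{0,1,2\}$, a locally Lipschitz one exists exactly when $k\ge1$.

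## V. Strong$^\star$ functional detectability

For one plant, Hautus showed that strong$^\star$ functional detectability corresponds to linear observers. For finite families it corresponds to globally Lipschitz ones.

**Theorem 17.** For a finite family, the following statements are equivalent:

1. There is a strong functional observer with $f,h$ globally Lipschitz.
2. The family is strong$^\star$ functional detectable.
3. Every difference system satisfies (5), and (J3) holds.

The observer can be chosen with stable linear dynamics and a piecewise linear output. When fed with $y+v$, for continuous noise $v$, it satisfies $\limsup|z-\hat z|\le c\limsup|v|$ for a constant $c$. For every family, statement 1 implies statement 3, and statements 2 and 3 are equivalent.

**Proof.** Each of statements 1 and 2 implies (5). Suppose that $\mathcal J_{\Sigma\ominus\Sigma'}$ is not a graph. By Lemma 7, the difference system has loops with $\sup|y-y'|$ arbitrarily small and $\sup|z-z'|$ arbitrarily large. Concatenating them contradicts statement 2.

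The two components of such a loop are loops of $\Sigma$ and $\Sigma'$. Under statement 1, Lemma 8 and Gronwall's inequality give

$$\sup|z-z'|\le2+c\big(|\xi_\Sigma-\xi_{\Sigma'}|+\sup|y-y'|\big), \tag{18}$$

where $c$ depends only on the Lipschitz constants. This is again a contradiction.

Conversely, assume statement 3. By Lemma 6, each difference system has a linear observer, which gives statement 2. A linear observer of $\Sigma_i\ominus\Sigma_k$, fed with $y$, converges for both $\Sigma_i$ and $\Sigma_k$. Call its output $\hat z_{ik}$ and, for a finite family, put $\hat z=\min_i\max_k\hat z_{ik}$. Convergence and the noise bound follow from (17) and the stability of these filters. □

**Example 18 (Example 4 continued).** For $\theta\ne\theta'$, the space $\mathcal T_{\Sigma\ominus\Sigma'}$ is spanned by $(\theta e_1,\theta'e_1)$ and $(\theta e_2,\theta'e_2)$, where $e_1,e_2$ is the standard basis. On this space, $y=y'$ means that $u=u'$ and that the second coefficient is zero. Hence (J3) holds exactly when $k=2$. The cases $k=0,1,2$ therefore separate continuous, locally Lipschitz, globally Lipschitz and linear observers.

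**Remark 19.** In Theorem 17, finiteness cannot be replaced by compactness. The family (12) with $\varphi(\theta)=\sqrt\theta$ is strong$^\star$ functional detectable. Apply (18) to the parameters $\theta$ and $0$, with a common input of growing amplitude. This gives $\sqrt\theta\le c\,\theta$, which fails for small $\theta>0$.

## VI. Discussion

We make the conditions explicit in four classical situations.

### A. Known plant

The map $(x,x')\mapsto x-x'$ sends $\mathcal T_{\Sigma\ominus\Sigma}$ onto $\mathcal T_\Sigma$. So (J1), (J2) and (J3) coincide for $\mathcal F=\{\Sigma\}$. By Theorem 9 and Lemma 6, a known plant with a continuous observer has a linear one of order $n$.

Condition (J1) is a finite form of the Toeplitz kernel inclusions (18b) of Di Loreto and Ébérard (2025). Their Theorem 12 uses instead the inclusion

$$\mathscr V^\star_{C,D}\cap\operatorname{Im}B_e\subseteq\mathscr V^\star_{E,F}\cap\operatorname{Im}B_e,$$

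which is too weak. Their Example 5 shows this:

$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad y=x_1+x_2,\qquad z=u.$$

This plant satisfies (5). Since $D=0$, any vector $(0,u)$ on the left-hand side must satisfy $CBu=0$. As $CB=1$, the inclusion holds trivially. Yet $(0,1)\in\mathcal J_\Sigma$, so no strong functional observer exists. Their theorem becomes correct with (J1) in place of the inclusion.

### B. State reconstruction: $z=x$, $D=0$

Here (J1) is Hautus' condition $\operatorname{rank}CB=\operatorname{rank}B$. Under it, $\mathcal J_\Sigma=\{(CBu,Bu)\}$, and (J2) reads

$$CBu=C'B'u'\ \Longrightarrow\ Bu=B'u'.$$

Consider $\dot x_1=u$, $\dot x_2=x_3$, $\dot x_3=\theta u$, $y=(x_1,x_2)$, with both $u$ and $\theta\in\mathbb R$ unknown. Equal outputs imply equal states, and (J1) holds. A continuous state observer therefore exists for the whole family. However, (J2) fails for any two values of $\theta$, so no locally Lipschitz observer serves even two of these plants.

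### C. Input reconstruction: $z=u$

Condition (J1) becomes $\operatorname{rank}D=m$ for each plant. Condition (J2) becomes $Du=D'u'\Rightarrow u=u'$ for each pair.

### D. Known input: $y=(u,C_1x)$, $z=Ex$

Now $\mathcal T_\Sigma=0$ and (J2) is automatic. Condition (5) on the difference systems is thus necessary and sufficient for a continuous adaptive observer when the family is σ-compact, and for an analytic one when it is finite.

For instance, take $\dot x=Ax+B_1\Theta u$ and $z=x$, where only the square matrix $\Theta$ is unknown, and it is unrestricted. Under a common input, $x-x'$ is driven by $B_1(\Theta-\Theta')u$. So an observer exists exactly when $(A,B_1,C_1)$ is strongly detectable. The matching condition $\operatorname{rank}C_1B_1=\operatorname{rank}B_1$ is not needed.

## VII. Conclusion

The invariant-zero test for a known plant extends to σ-compact families by applying it to pairs of plants. Together with one rank condition per plant, it decides whether a continuous finite-dimensional observer converges for all continuous inputs and all initial states, given exact measurements. For finite families, two stronger rank conditions decide whether the observer can be locally or globally Lipschitz. For infinite families these two conditions remain necessary, and we leave the exact characterization of the Lipschitz cases open.

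## VIII. Appendix

We use three standard facts (van den Dries, 1998, Chapters 2 and 6).

- **(S1)** A set defined by polynomial equations and inequalities, Boolean operations and real quantifiers is semialgebraic.
- **(S2)** A semialgebraic set is a finite union of locally closed sets, hence is σ-compact.
- **(S3)** A semialgebraic equivalence relation on a semialgebraic set has a semialgebraic set of representatives.

Let $UPW=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0)$ be the Smith form of $P$, with $U,W$ unimodular. Each $\lambda_i$ has degree at most $n$.

**Proof (of Lemma 5).** The equivalence of 3 and 4 is established in (Di Loreto and Ébérard, 2025, Theorem 9). Indeed, over the principal ideal domain of stable rational functions, the row module of $P$ is contained in that of $P_e$. The two agree exactly when they have the same rank $r$ and the same greatest common divisor of $r\times r$ minors.

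The equivalence of 1 and 3 is due to Hautus (1983). We check it for our class of inputs. If 3 holds and $\pi$ is a Hurwitz common denominator, then $\pi(\partial)z=(\pi N)(\partial)y$. This gives the claim on transients, and 1. Clearly 1 implies 2.

Assume 2. We claim that for $s_0\in\mathbb C^+$, $1\le k\le n$ and every complex polynomial vector $w$,

$$(s-s_0)^k\mid Pw\ \Longrightarrow\ (s-s_0)^k\mid[\,E\ \ F\,]w. \tag{19}$$

(For $F=0$, a similar chain test appears in Darouach, 2026.) If the premise holds, the residue at $s_0$ of $e^{st}w(s)(s-s_0)^{-k}$ is a smooth complex trajectory with $y=0$. Its target is a polynomial times $e^{s_0t}$ and tends to zero, so it vanishes. This proves (19).

Now assume (19), and apply it to the columns $w_i$ of $W$. Put $b_i=[E\ \ F]w_i$. For $i>r$, $b_i$ vanishes on $\mathbb C^+$, hence identically. For $i\le r$, $b_i/\lambda_i$ is stable. So $[b_1/\lambda_1\ \cdots\ b_r/\lambda_r\ \ 0]U$ is a stable solution of (4), and 3 holds.

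In (19) one may take $\deg w<k$. Semialgebraicity thus follows from (S1). □

**Proof (of Lemma 6).** For matrices of compatible sizes, let $X=[0\ \ R]+Q(sI-G)^{-1}[T\ \ H]$. Then

$$XP=[\,QT+RC\ \ \ RD\,]+Q(sI-G)^{-1}[\,GT-TA+HC\ \ \ HD-TB\,]. \tag{20}$$

Suppose that $\mathcal J_\Sigma$ is a graph, and choose $T$ with kernel $\mathcal T_\Sigma$. If $Tx=0$ and $Cx+Du=0$, then $T(Ax+Bu)=0$ and $Ex+Fu=0$. Hence (6) is solvable, possibly with $G$ not Hurwitz. By (20), $X$ is a proper solution of (4).

Conversely, in a proper solution $M=(E-NC)(sI-A)^{-1}$ is strictly proper. A minimal realization therefore has the form $X$, and (20) with observability gives (6). By induction $T\mathcal T^k=0$, so $\bar z=R\bar y$ on $\mathcal J_\Sigma$.

Now let $X_p$ be a proper solution with common denominator $\pi$, and let $X_s$ be a stable solution. Write $(s+1)^k=\pi\alpha+\rho$ with $\deg\rho<\deg\pi$. For large $k$, the solution $(\pi\alpha X_p+\rho X_s)(s+1)^{-k}$ is proper and stable. Its minimal realization satisfies (6) with $G$ Hurwitz.

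To reduce the order, choose coordinates in which $G+G^T\prec0$. Let the columns of $J$ be an orthonormal basis of $\operatorname{Im}T$. Then $(J^TT,\ J^TGJ,\ J^TH,\ QJ,\ R)$ satisfies (6), and $J^TGJ$ is Hurwitz of order at most $n$. Add decoupled stable states to reach order $n$. □

**Proof (of Lemma 10).** The first claim follows from $P(\partial)(x,u)=(0,y)$.

We show that the laws of degree at most $n$ generate all laws. The coefficients of a law $\nu$ of degree $k>n$, and of the associated row $\mu$, satisfy

$$\mu_{j-1}=\mu_jA-\nu_jC,\qquad\mu_jB=\nu_jD\qquad(0\le j\le k),\qquad\mu_k=\mu_{-1}=0.$$

The rows reachable from $0$ in $i$ steps of this recursion form a nondecreasing sequence of subspaces, stationary from $i=n$. Thus $\mu_0$ is reachable in $n$ steps. This yields a pair $(\mu',\nu')$ of degree at most $n$ that annihilates $P$ and has the same constant terms as $(\mu,\nu)$. Then $(\nu-\nu')/s$ is a law of lower degree, and induction applies.

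Let $y$ be smooth and satisfy all laws. With $(x,u)=W(\partial)w$, the equation $P(\partial)(x,u)=(0,y)$ splits into $r$ scalar differential equations and some compatibility conditions. The scalar equations have smooth solutions. The compatibility conditions come from the rows of $U$ of index greater than $r$. These rows annihilate $P$, so the conditions are laws and hold. □
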